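\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\op}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1\vert\kern-0.25ex\vert\kern-0.25ex\vert}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cA}{\mathcal A}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{\bf Selection Consistency of Multi-Group Quadratic Discriminant Analysis via Leaving One Block Out}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When groups have different covariance matrices, the variables needed for classification can differ from group to group. The Multi-Group Quadratic Discriminant Analysis (MGQDA) of Wang and Wang estimates these group-specific sets. Their main theorem asserts that it recovers all of them with probability $1-\mathcal O(1/\log n)$ from order $s\log p$ observations.

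That theorem is false as printed: its tuning, irrepresentability and signal strength conditions each admit a counterexample. We correct these three conditions and give a short proof of the full conclusion. The proof uses one concentration lemma and one linear identity, and it never inverts a sample matrix. Irrepresentability is imposed only at the population subgradient, and the original covariance bias assumption is not used.
\end{abstract}

\section{Introduction}\label{sec:intro}

Sparse discriminant analysis produces a classifier together with a list of the variables that separate the groups. Suppose that $s$ of $p$ variables are relevant and that the groups share a covariance matrix. Then the list is correct with high probability once the sample size $n$ is large compared with $s^2\log(ps)$ \citep{mai,gbw}. \citet{kl} reduced this to order $s\log p$ for two groups, and \citet{gk} did so for several groups. The latter proof expresses an oracle estimator through an inverse sample covariance matrix. It then needs the multivariate $t$ law of ratios of inverse Wishart entries, several bounds on random quadratic forms, and a five-term decomposition of the dual variable.

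For unequal covariance matrices, \citet{gw} treated two groups, assuming irrepresentability uniformly over all possible subgradients. \citet{ww} introduced MGQDA for any number of groups. Their Theorem~2 states that it recovers the support of each group separately, under assumptions parallel to those of \citet{gk}.

That statement cannot be proved literally, as we show by counterexample. We prove its conclusion under corrected assumptions, and two observations keep the proof short. First, the objective is a sum of nonnegative terms, and its value at zero depends only on the number of groups. The residuals of any restricted minimizer are therefore bounded, and no formula for the minimizer is needed. Second, if one block of coefficients is forced to be zero, the fit becomes independent of the Gaussian regression residual of the corresponding variable. The resulting tail bound serves for relevant and irrelevant variables alike.

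These tools come from earlier work. The framework is the primal--dual witness method of \citet{wain}, including the regression of irrelevant variables on relevant ones. \citet{owj} control group subgradients by relative errors. Leaving out one predictor appears in \citet{ek} and, in the form closest to ours, in \citet{jm}. Comparing a penalized fit with zero is folklore. Our contribution is the corrected statement and the combination of these tools for MGQDA.

Section~\ref{sec:method} defines the estimator, and Section~\ref{sec:theory} states the result. Section~\ref{sec:counter} gives the counterexamples, and Section~\ref{sec:disc} discusses the scope of the argument. The Appendix contains the complete proof.

We use the following notation. For a matrix $A$, the symbol $\op{A}_q$ is the $\ell_q$ operator norm and $\|A\|$ is the Frobenius norm (the Euclidean norm for a vector). We put $\|A\|_\Sigma=\|\Sigma^{1/2}A\|$. The rows indexed by $T$ form $A_T$, the principal submatrix is $A_{TT}$, and $A_{TT}^{-1}=(A_{TT})^{-1}$. Vectors indexed by $T$ are padded with zeros when used in $\mathbb R^p$. The $j$th coordinate vector is $e_j$, and $x_+=\max(x,0)$.

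\section{Methodology}\label{sec:method}

\subsection{Background}

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\{1,\dots,G\}$, with $G$ fixed. Group $g$ has probability $\pi_g$, mean $\mu_g$ and covariance $\Sigma_g\succ0$. Its sample size, sample mean and unbiased sample covariance are $n_g$, $\bar X_g$ and $\wh\Sigma_g$. A sample with some $n_g<2$ counts as a failure of selection. With $\Pi_r=\pi_1+\dots+\pi_r$, the contrast matrix $\Gamma\in\mathbb R^{p\times(G-1)}$ has columns
\begin{equation}\label{eq:gamma}
\Gamma e_r=\sqrt{\frac{\pi_{r+1}}{\Pi_r\Pi_{r+1}}}\ \sum_{i\le r}\pi_i(\mu_i-\mu_{r+1}).
\end{equation}
We assume $\Gamma\ne0$. Substituting $n_i/n$ for $\pi_i$ and $\bar X_i$ for $\mu_i$ gives $\wh\Gamma$. Put
\[
H_g=\Sigma_g+\Gamma\Gamma^\top,\qquad \wh H_g=\wh\Sigma_g+\wh\Gamma\wh\Gamma^\top,\qquad \Theta_g=H_g^{-1}\Gamma .
\]
For $\Omega=[\Omega_1,\dots,\Omega_G]$ with $\Omega_g\in\mathbb R^{p\times(G-1)}$, let $\omega_j$ be the $j$th row of $\Omega$. The \emph{block} $\omega_{jg}$ is the $j$th row of $\Omega_g$. The same convention applies to $\Theta$ and other matrices of this shape. The targets of selection are
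\[
S_g=\{j:\theta_{jg}\ne0\},\qquad S=\bigcup_gS_g,\qquad \cA=\{(j,g):j\in S_g\}.
\]
Write $s_g=|S_g|$, $s=|S|$ and $\Theta_{g,\min}=\min_{j\in S_g}\|\theta_{jg}\|$.

\subsection{Sparse Estimation}

Fix $\alpha\in(0,1]$ and let $\beta=(1-\alpha)/\sqrt G$. The MGQDA estimator $\wh\Omega$ minimizes
\begin{equation}\label{eq:L}
\begin{split}
L(\Omega)&=\frac12\sum_g\Big\{\Tr(\Omega_g^\top\wh\Sigma_g\Omega_g)+\|I-\wh\Gamma^\top\Omega_g\|^2\Big\}+\lambda P(\Omega),\\
P(\Omega)&=\alpha\sum_j\|\omega_j\|+\beta\sum_{j,g}\|\omega_{jg}\|.
\end{split}
\end{equation}
It selects $\wh S_g=\{j:\wh\omega_{jg}\ne0\}$ and $\wh S=\bigcup_g\wh S_g$.

The quadratic part of $L$ has gradient $-\lambda U$, where $U_g=(\wh\Gamma-\wh H_g\Omega_g)/\lambda$. We call $U$ the \emph{dual matrix} of $\Omega$. At a minimizer it is a subgradient of $P$, so
\begin{equation}\label{eq:kkt}
\|u_{jg}\|\le\alpha+\beta\le1,\qquad
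u_{jg}=\alpha\frac{\omega_{jg}}{\|\omega_j\|}+\beta\frac{\omega_{jg}}{\|\omega_{jg}\|}\quad\text{if }\omega_{jg}\ne0 .
\end{equation}
If some blocks are constrained to vanish, \eqref{eq:kkt} holds for the remaining blocks.

\section{Theoretical Results}\label{sec:theory}

Let $\Omega^\circ$ minimize the population version of \eqref{eq:L} among matrices supported on $\cA$, and let $U_g^\circ=(\Gamma-H_g\Omega_g^\circ)/\lambda$. This is the population solution of \citet{ww} whenever the latter has the support asserted in their Theorem~1. For $j\notin S_g$, define
\[
b_{jg}=\Sigma_{g,S_gS_g}^{-1}\Sigma_{g,S_gj},\qquad v_{jg}=e_j-b_{jg},\qquad z_{jg}=b_{jg}^\top U_g^\circ .
\]
Choose either $(q,q')=(\infty,1)$ or $(q,q')=(2,2)$, and put
\[
\kappa=\max_{(j,g)\notin\cA}\|b_{jg}\|_{q'},\qquad
d_g=1+\op{\Gamma_{S_g}^\top\Sigma_{g,S_gS_g}^{-1}\Gamma_{S_g}}_2 ,
\]
where an empty maximum is zero. The noise level $\sigma^2$ is the largest of the variances $\Sigma_{h,jj}$ and $v_{jg}^\top\Sigma_hv_{jg}$, over all groups $h$, all $j$ in the first case, and all $(j,g)\notin\cA$ in the second. We keep the original numbering of the assumptions and mark corrections with a prime.

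\begin{itemize}
\item[(A1)] \textbf{Normality:} $X\mid Y=g\sim\mathcal N(\mu_g,\Sigma_g)$ and $\pi_g\ge\pi_0>0$ for all $g$.
\item[(A2$'$)] \textbf{Irrepresentability:} For some $\psi\in(0,1]$,
\[
\|z_{jg}\|+\psi\le\beta\quad(j\in S\setminus S_g),\qquad
\sum_g\big(\|z_{jg}\|+\psi-\beta\big)_+^2\le\alpha^2\quad(j\notin S).
\]
\item[(A4$'$)] \textbf{Minimal signal strength:} For all $g$,
\[
\Theta_{g,\min}\ge M\lambda\,s_g^{1/q}\,\op{H_{g,S_gS_g}^{-1}}_q\,d_g .
\]
\end{itemize}

For fixed $G$, Assumption (A1) is unchanged. The printed (A2) is $\|z_{jg}\|\le1-\psi$, but the threshold $1$ belongs to the ordinary group lasso. Assumption (A2$'$) uses the thresholds of the penalty $P$. If the blocks of $\Omega^\circ$ in $\cA$ are nonzero, then (A2$'$) with $\psi=0$ is exactly the condition for $\Omega^\circ$ to solve the unrestricted population problem.

For $q=\infty$, Assumption (A4$'$) is the signal condition in Theorem~1 of \citet{ww}, with a margin $M$. For $q=2$, it has the form of their (A4) after restoring the matrix inverses and the factor $\sqrt{s_g}$ found in condition (C2) of \citet{gk}. Either choice suffices. The covariance bias assumption (A3) is omitted.

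\begin{theorem}\label{thm}
There is a constant $C_0$, depending only on $G$ and $\pi_0$, with the following property. Let $t\ge1$, and suppose that {\rm(A1)}, {\rm(A2$'$)} and {\rm(A4$'$)} hold with
\begin{equation}\label{eq:tune}
M\ge\frac{C_0(1+\kappa)}{\psi},\qquad \lambda\ge\frac{C_0\sigma}{\psi}\sqrt{\frac tn}.
\end{equation}
Then, with probability at least $1-C_0pe^{-t}$, the minimizer of \eqref{eq:L} is unique and $\wh S_g=S_g$ for every $g$.
\end{theorem}

Taking $t=\log(p\log n)$ gives the conclusions of Theorem~2 and Corollary~1 of \citet{ww}.

\begin{corollary}
Suppose that the assumptions of Theorem~\ref{thm} hold with $t=\log(p\log n)$. Then $\wh S_g=S_g$ for all $g$, and $\wh S=S$, with probability at least $1-C_0/\log n$.
\end{corollary}

\begin{remark}[Sample size]\normalfont
No separate sample size condition is needed. By \eqref{eq:delta} below, the assumptions already force $n$ to be at least of order $s^{1+2/q}t$. For $q=\infty$ the order $st$ is attained. Take $G=2$, $\Sigma_1=\Sigma_2=I$ and $\Gamma=s^{-1/2}(\mathbf 1_s^\top,0)^\top$. Then $\kappa=0$, $\sigma=1$, $d_g=2$, $\op{H_{g,SS}^{-1}}_\infty\le3/2$ and $\Theta_{g,\min}=1/(2\sqrt s)$, and we may take $\psi=1/\sqrt2$. An admissible $\lambda$ exists once $n/(st)$ exceeds a constant. For $t=\log(p\log n)$ and $p\ge\log n$, this is the scaling $s\log p$.
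\end{remark}

\begin{remark}[Constants]\normalfont
Let $\bar\sigma^2=\max_{h,j}\Sigma_{h,jj}$. For $q=\infty$ we have $\sigma\le(1+\kappa)\bar\sigma$, and $\kappa$ is the quantity that \citet{ww} take to be below $1$ in their Theorem~3. For $q=2$ we have $\kappa^2\le\bar\sigma^2\max_g\op{\Sigma_{g,S_gS_g}^{-1}}_2$ and $\sigma\le\bar\sigma+\kappa\max_h\op{\Sigma_{h,SS}}_2^{1/2}$. Both are then bounded under the eigenvalue conditions of \citet[Assumption~4]{gw}. The theorem itself places no bound on either quantity.
\end{remark}

\section{Counterexamples}\label{sec:counter}

The printed theorem assumes (A1)--(A4), $n\gtrsim s\log p$ and $\lambda\gtrsim(\log p)/n$. In each model below, $G=2$, $\pi_1=\pi_2=1/2$ and $\mu_1=-\mu_2=\Gamma$. The distribution stays fixed as $n\to\infty$. Hence (A1) and the sample size condition hold, as does (A3), which consists of upper bounds on the covariance of $\wh\Gamma$. The printed (A4) becomes
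\[
\Theta_{g,\min}\ge\lambda\op{H_{g,S_gS_g}}_2\Big\{1+M_g\big(\op{\Gamma_{S_g}^\top\Sigma_{g,S_gS_g}\Gamma_{S_g}}_2\vee1\big)(1+o(1))\Big\},
\]
which holds for large $n$ whenever $\lambda\to0$. By strong convexity, $\wh\Omega$ converges in probability to $\Theta$ if $\lambda\to0$, and to the penalized population minimizer if $\lambda$ is fixed. Let $\wh U$ be the dual matrix of $\wh\Omega$.

\medskip\noindent\textbf{Model 1 (tuning).}
Let $p=2$, $\Sigma_1=\Sigma_2=I$ and $\Gamma=e_1$. Then $\Theta_g=e_1/2$ and $z_{2g}=0$, so (A2) holds. By \eqref{eq:kkt}, correct selection requires
\[
\big|e_2^\top\wh\Gamma\,(1-\wh\Gamma^\top\wh\Omega_1)-\wh\Sigma_{1,21}\,\wh\omega_{11}\big|\le\lambda .
\]
If $\lambda\to0$, then $\sqrt n$ times the expression inside the absolute value converges in law to $\mathcal N(0,3/4)$. For $\lambda=C(\log p)/n$, with any constant $C$, the probability of correct selection therefore tends to zero. It stays bounded away from one whenever $\lambda=\mathcal O(n^{-1/2})$.

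\medskip\noindent\textbf{Model 2 (irrepresentability).}
Choose $a\in(1-\alpha,1)$, and let
\[
\Gamma=\begin{pmatrix}1\\a\end{pmatrix},\qquad
\Sigma_1=\begin{pmatrix}1&a\\a&1\end{pmatrix},\qquad \Sigma_2=I .
\]
Then $\Theta_1=e_1/2$ and $\Theta_2=\Gamma/(2+a^2)$, and the printed (A2) holds with $\psi=1-a$. Let $\lambda\to0$ and $\sqrt n\lambda\to\infty$, and consider the event of correct selection. The vector $(-a,1)$ annihilates $\Gamma$ and $H_1e_1$, so $\wh u_{21}=a\wh u_{11}+o_P(1)$. Since $\theta_{11}>\theta_{12}>0$, \eqref{eq:kkt} gives $\wh u_{11}\ge1/\sqrt2-o_P(1)$. But $\wh\omega_{21}$ is a zero block in a nonzero row, so optimality requires $|\wh u_{21}|\le\beta<a/\sqrt2$. The probability of correct selection again tends to zero.

\medskip\noindent\textbf{Model 3 (signal strength).}
Let $p=k+1$, $c=1/(5k)$, $\lambda=\sqrt2c$, $w=(0,\mathbf 1_k^\top)^\top$, and
\[
H=I+\frac{e_1w^\top+we_1^\top}{2\sqrt k},\qquad
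\Gamma=c(\sqrt k\,Hw+w),\qquad \Sigma_1=\Sigma_2=H-\Gamma\Gamma^\top .
\]
The eigenvalues of $H$ lie in $[1/2,3/2]$ and $\|\Gamma\|\le1/2$, so those of $\Sigma_g$ lie in $[1/4,3/2]$. Direct calculation gives
\[
\Theta_g=c\big(\sqrt k+\tfrac43\big)w-\tfrac23c\sqrt k\,e_1 .
\]
Every variable is relevant, so (A2) is vacuous, and $\Theta_{g,\min}/\lambda=\sqrt{2k}/3$. For any prescribed $M_g$, the printed (A4) thus holds once $k$ is large. It still holds if $H_g$ and $\Sigma_g$ are replaced there by their inverses.

The population minimizer is $\Omega_1=\Omega_2=c\sqrt k\,w$, because its dual matrix $U_g=w/\sqrt2$ is a subgradient of $P$ at that point. Hence the first row of $\wh U$ tends to zero. A nonzero row $\wh\omega_1$ would require $\|\wh u_1\|\ge\alpha$. So the first variable is missed with probability tending to one.

\section{Discussion}\label{sec:disc}

Selection consistency of MGQDA follows from scalar tail bounds and the extreme singular values of a Gaussian matrix. Comparison with zero replaces the analysis of an explicit oracle solution, and leaving out one block replaces inverse Wishart theory. The supplement of \citet{ww} was not available to us. Our comparison of proofs therefore rests on the strategy described in their main text and on the argument of \citet{gk}.

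The counterexamples show that all three conditions needed correction. They do not show that the dependence on $\kappa$, $\sigma$ or $d_g$ is optimal. We do not address the separate classification result in Theorem~3 of \citet{ww}. A sub-Gaussian extension would need a substitute for the independence used in Lemma~\ref{lem}(c).

\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\section*{Appendix}

\section{Preliminaries}

From here on, $\lesssim$ hides constants that depend only on $G$ and $\pi_0$. The constant $C_0$ is chosen last, large compared with these. Dividing $X$ and $\lambda$ by $\sigma$ preserves the assumptions and the selected sets, so we take $\sigma=1$. Put $\epsilon=\sqrt{t/n}$, so that $\epsilon\le\psi\lambda/C_0\le\lambda$.

When working with one group $g$, we drop $g$ from $\Sigma_g,\wh\Sigma_g,H_g,\wh H_g,d_g,v_{jg}$ and write
\[
T=S_g,\qquad m=s_g^{1/q},\qquad \rho=d\,\op{H_{TT}^{-1}}_q,\qquad D=\wh\Gamma-\Gamma,\qquad E=\wh\Sigma-\Sigma .
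\]
Thus (A4$'$) reads $\Theta_{g,\min}\ge M\lambda m\rho$.

Let $\Psi=\Sigma^{-1}\Gamma$. Since $H\Psi=\Gamma(I+\Gamma^\top\Psi)$, we have $\Psi=\Theta_g(I+\Gamma^\top\Psi)$, which vanishes outside $T$. Hence $\Psi_T=\Sigma_{TT}^{-1}\Gamma_T$ and $d=1+\op{\Gamma^\top\Sigma^{-1}\Gamma}_2$. It follows that $H\preceq d\Sigma$. As $\Sigma_{jj}\le1$, and $\op{\cdot}_2\le\op{\cdot}_\infty$ on symmetric matrices,
\begin{equation}\label{eq:pop}
\|e_j^\top\Gamma\|^2\le d,\qquad \|\Psi\|_\Sigma^2\lesssim d,\qquad 1\le\op{\Sigma_{TT}^{-1}}_2\le\rho .
\end{equation}
Moreover, $\Theta_g^\top H\Theta_g=\Gamma^\top H^{-1}\Gamma\preceq I$, so $s_g(M\lambda m\rho)^2\le\|\Theta_g\|^2\le(G-1)\rho/d$. Therefore
\begin{equation}\label{eq:delta}
\epsilon\sqrt{s_g}\ \le\ \delta:=\epsilon\sqrt{s_g\rho d}\ \lesssim\ \frac1{Mm}.
\end{equation}

Extend the definition of $v_j$ to $j\in T$ by $v_j=\Sigma_{TT}^{-1}e_j$. For every $j$,
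\begin{equation}\label{eq:orth}
\Sigma v_j\ \text{ vanishes on }\ T\setminus\{j\}.
\end{equation}
For $j\in T$ we have $\|v_j\|_\Sigma^2\le\rho$. For $j\notin T$ we have $\|v_j\|_\Sigma\le1$ and $v_j^\top\Gamma=v_j^\top\Sigma\Psi=0$.

Let $\wt\Omega$ minimize $L$ over matrices supported on $\cA$, and let $\wt U$ be its dual matrix. Let $\wt\Omega^{(jg)}$ minimize $L$ over matrices supported on $\cA\setminus\{(j,g)\}$. Abbreviate
\[
W=\wt\Omega_g,\qquad W^{(j)}=\wt\Omega^{(jg)}_g,\qquad R=I-\wh\Gamma^\top W .
\]
Note that $W^{(j)}=W$ for $j\notin T$. Each of these minimizers has objective value at most $L(0)=G(G-1)/2$, so
\begin{equation}\label{eq:zero}
\|R\|+\|W\|_{\wh\Sigma}+\|W^{(j)}\|_{\wh\Sigma}\lesssim1 .
\end{equation}

\section{Auxiliary Lemma}

We use one result on random matrices \citep[Theorem~II.13]{ds}. If an $N\times k$ matrix, $k\le N$, has independent standard normal entries, then all its singular values lie within $\sqrt k+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$.

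\begin{lemma}\label{lem}
Outside an event of probability $\lesssim pe^{-t}$, the restricted minimizers above are unique, and for all $g$ and $j$:
\begin{itemize}
\item[\rm(a)] $\op{\Sigma_{TT}^{-1/2}E_{TT}\Sigma_{TT}^{-1/2}}_2\lesssim\epsilon\sqrt{s_g}$, and this norm is at most $1/2$;
\item[\rm(b)] $\|e_j^\top D\|\lesssim\epsilon\sqrt d$, and $\|v_j^\top D\|\lesssim\epsilon$ if $j\notin T$;
\item[\rm(c)] $\|v_j^\top EW^{(j)}\|\lesssim\epsilon\|v_j\|_\Sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
By a union bound, it suffices that each estimate fails with probability $\lesssim e^{-t}$. By Hoeffding's inequality, we may condition on labels with $\max_g|n_g/n-\pi_g|\le\epsilon$. Then $N_g:=n_g-1\ge\pi_0n/2\ge s_g$ by \eqref{eq:delta}. Write $\wh\Sigma_g=Z_g^\top Z_g/N_g$, where $Z_g$ has $N_g$ independent $\mathcal N(0,\Sigma_g)$ rows, and $Z_1,\dots,Z_G$ and the sample means are independent. Almost surely each $\wh\Sigma_{g,S_gS_g}$ is positive definite, which gives uniqueness.

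(a) Apply the singular value bound with $x=\sqrt{2t}$, and then \eqref{eq:delta}.

(b) The coefficient vectors in \eqref{eq:gamma} form a basis of $\mathbf 1_G^\perp$ that depends smoothly on $\pi$. So the conditional mean of $\wh\Gamma$ is $\Gamma Q$ for a matrix $Q$ with $\|Q-I\|\lesssim\epsilon$. For each vector $v$ in (b), the entries of $v^\top(\wh\Gamma-\Gamma Q)$ are centered normal with variance $\lesssim1/n$. The normal tail bound gives $\|v^\top D\|\lesssim\epsilon(\|v^\top\Gamma\|+1)$. Now use \eqref{eq:pop} for $v=e_j$, and $v_j^\top\Gamma=0$ for $j\notin T$.

(c) The matrices $W^{(j)}$ and $Z_gW^{(j)}$ are determined by the sample means, the $Z_h$ with $h\ne g$, and the columns of $Z_g$ in $T\setminus\{j\}$. By \eqref{eq:orth}, the vector $Z_gv_j\sim\mathcal N(0,\|v_j\|_\Sigma^2I)$ is independent of all these, and $v_j^\top\Sigma W^{(j)}=0$. Conditionally on them,
\[
v_j^\top EW^{(j)}=(Z_gv_j)^\top Z_gW^{(j)}/N_g
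\]
is centered normal. Its total variance is $\|v_j\|_\Sigma^2\|W^{(j)}\|_{\wh\Sigma}^2/N_g\lesssim\|v_j\|_\Sigma^2/n$ by \eqref{eq:zero}. The normal tail bound gives (c).
\end{proof}

\section{Proof of Theorem~\ref{thm}}

We work on the event of Lemma~\ref{lem}. Substituting $\wh H=H+E+D\wh\Gamma^\top+\Gamma D^\top$ into $\lambda\wt U_g=\wh\Gamma-\wh HW$ gives
\begin{equation}\label{eq:id}
H(W-\Theta_g)=DR-\lambda\wt U_g-\Gamma D^\top W-EW .
\end{equation}

\noindent\textbf{Step 1: the relevant blocks have small relative error.}
For $j\in T$, let $r_{jg}=\|\wt\omega_{jg}-\theta_{jg}\|/\|\theta_{jg}\|$, and let $r_g=(r_{jg})_{j\in T}$. Multiply the rows of \eqref{eq:id} in $T$ by $H_{TT}^{-1}=\Sigma_{TT}^{-1}-\Theta_{g,T}\Psi_T^\top$ to obtain
\begin{equation}\label{eq:row}
\wt\omega_{jg}-\theta_{jg}
=e_j^\top H_{TT}^{-1}(DR-\lambda\wt U_g)_T+\theta_{jg}(\Psi^\top E-D^\top)W-v_j^\top EW .
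\end{equation}

By (b), \eqref{eq:kkt} and \eqref{eq:zero}, each row of $(DR-\lambda\wt U_g)_T$ has norm $\lesssim\lambda d$. As $j$ ranges over $T$, the norms of the first term therefore form a vector of $\ell_q$ norm $\lesssim\lambda m\rho$.

By (a), \eqref{eq:pop} and \eqref{eq:zero}, we have $\|W\|_\Sigma\lesssim1$ and $\|W\|\lesssim\sqrt\rho$. By (a) and (b), the second term has norm
\[
\lesssim\|\theta_{jg}\|\big(\epsilon\sqrt{s_g}\,\|\Psi\|_\Sigma+\|D_T\|\sqrt\rho\big)\lesssim\delta\|\theta_{jg}\| .
\]

For the third term, erase block $(j,g)$ from $\wt\Omega$. The result is feasible for the problem defining $\wt\Omega^{(jg)}$, and erasing does not increase $P$. Strong convexity, from (a), and expansion of the quadratic part of $L$ give
\[
\tfrac14\|W-W^{(j)}\|_\Sigma^2\le L(\wt\Omega^{(jg)})-L(\wt\Omega)\le\lambda\|\wt\omega_{jg}\|+\tfrac12\wh H_{jj}\|\wt\omega_{jg}\|^2 .
\]
Here $\wh H_{jj}\lesssim d$ by (a), (b) and \eqref{eq:pop}. Hence $\|W-W^{(j)}\|_\Sigma\lesssim\sqrt d\,(\lambda+\|\wt\omega_{jg}\|)$. Applying (c) to $W^{(j)}$ and (a) to $W-W^{(j)}$,
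\[
\|v_j^\top EW\|\lesssim\epsilon\sqrt\rho+\delta(\lambda+\|\wt\omega_{jg}\|)\lesssim\lambda\rho+\delta(1+r_{jg})\|\theta_{jg}\| .
\]

Now divide \eqref{eq:row} by $\|\theta_{jg}\|$ and take $\ell_q$ norms over $T$. By (A4$'$) and \eqref{eq:delta},
\[
\|r_g\|_q\lesssim\frac{\lambda m\rho}{\Theta_{g,\min}}+\delta(m+\|r_g\|_q)\lesssim\frac{1+\|r_g\|_q}{M}.
\]
For large $C_0$ this gives $\|r_g\|_q\lesssim1/M$ and $\|r_g\|_q<1$. Thus every block of $\wt\Omega$ in $\cA$ is nonzero. The same conclusions hold for $\Omega^\circ$, directly from $(\Omega_g^\circ-\Theta_g)_T=-\lambda H_{TT}^{-1}U^\circ_{g,T}$, \eqref{eq:kkt} and (A4$'$).

\medskip\noindent\textbf{Step 2: the remaining dual blocks are close to $z_{jg}$.}
For nonzero vectors, $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$. So for $k\in T$, the formula \eqref{eq:kkt} for $u_{kg}$ changes by at most $2\max_{h:\,k\in S_h}r_{kh}$ between $\Theta$ and $\wt\Omega$. The analogous bound holds between $\Theta$ and $\Omega^\circ$. By Step~1, the vector $(\|\wt u_{kg}-u^\circ_{kg}\|)_{k\in T}$ has $\ell_q$ norm $\lesssim1/M$.

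Let $j\notin T$ and multiply \eqref{eq:id} by $v_j^\top$. By \eqref{eq:orth} and $v_j^\top\Gamma=0$, this leaves $\lambda v_j^\top\wt U_g=v_j^\top DR-v_j^\top EW$. That is,
\[
\wt u_{jg}-z_{jg}=b_{jg}^\top(\wt U_g-U_g^\circ)+\lambda^{-1}\big(v_j^\top DR-v_j^\top EW^{(j)}\big).
\]
By H\"older's inequality, (b), (c), \eqref{eq:zero} and \eqref{eq:tune}, the right side has norm $\lesssim\kappa/M+\epsilon/\lambda\lesssim\psi/C_0$. For large $C_0$, therefore,
\begin{equation}\label{eq:dual}
\|\wt u_{jg}\|\le\|z_{jg}\|+\psi/2\qquad\text{for all }(j,g)\notin\cA .
\end{equation}

\medskip\noindent\textbf{Step 3: $\wt\Omega$ is the only minimizer.}
For any $\Omega$, the Cauchy--Schwarz inequality, combined first with \eqref{eq:kkt} and then with (A2$'$), gives
\begin{align*}
\sum_{(j,g)\in\cA}\langle\wt u_{jg},\omega_{jg}\rangle&\le\alpha\sum_{j\in S}\|\omega_j\|+\beta\sum_{(j,g)\in\cA}\|\omega_{jg}\|,\\
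\sum_{(j,g)\notin\cA}(\|z_{jg}\|+\psi)\|\omega_{jg}\|&\le\alpha\sum_{j\notin S}\|\omega_j\|+\beta\sum_{(j,g)\notin\cA}\|\omega_{jg}\| .
\end{align*}
The right sides add up to $P(\Omega)$, and \eqref{eq:kkt} gives $\langle\wt U,\wt\Omega\rangle=P(\wt\Omega)$. By convexity of the quadratic part of $L$ and by \eqref{eq:dual},
\[
L(\Omega)-L(\wt\Omega)\ge\lambda\big\{P(\Omega)-\langle\wt U,\Omega\rangle\big\}\ge\frac{\lambda\psi}{2}\sum_{(j,g)\notin\cA}\|\omega_{jg}\| .
\]
Hence $\wt\Omega$ minimizes $L$. Every minimizer is supported on $\cA$, and so equals $\wt\Omega$. By Step~1, its support is all of $\cA$. \qed

\end{document}
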